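# Strictly Concave Parametric Programming with Quadratic Constraints: How Often Can the Same Alarm Be Given?

Claude

*Autonomous unpublished manuscript*

Geoffrion's Basic Parametric Procedure meets only finitely many points of change, but it may add and delete the same constraint over and over. We ask how often this can happen with $n$ variables, two strictly concave quadratic criteria and $m$ concave quadratic constraints, under Geoffrion's regularity conditions. In the worst case, a given constraint joins or leaves a given set of $s-1$ others exactly $2^s\binom ns$ times. The worst-case number of all points of change has order $n^m$ for fixed $m$, and is $m^{n-1+o(1)}$ for fixed $n\ge2$. An example and two extensions follow.

## 1. Introduction

Geoffrion [4, 5] gave a procedure for solving

$$(P\alpha)\qquad \text{Maximize}\quad \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m,$$

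for all $\alpha\in[0,1]$, where $x\in\mathbb R^n$. It holds a set $S$ of constraints at equality and increases $\alpha$ until an *alarm* is given, that is, until another constraint is violated or a multiplier turns negative. Its Step 3 then revises $S$.

In the example of [5, Sec. 3], a set once abandoned is never needed again. The general theory makes no such promise, and its proof of termination rests on analyticity. How many times, then, can the same set give the same alarm?

We answer this for *quadratic problems*. By this we mean that all the functions are polynomials of degree at most two and that Conditions 1–4 of [4] hold:

- the $g_i$ are concave;
- the feasible region is nonempty and bounded;
- $f_1$ and $f_2$ have negative definite hessians;
- at each optimal solution, the gradients of the binding constraints are linearly independent.

A *nearest-point problem* is a quadratic problem with $f_1=-\|x-c'\|^2$ and $f_2=-\|x-c\|^2$, as in [5, Sec. 3]. Its solution is the feasible point nearest to $\alpha c'+(1-\alpha)c$.

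### 1.1 Informal Review

Let $(x^*(\alpha),u^*(\alpha))$ be the optimal solution and its multipliers. These are unique and continuous in $\alpha$ [4]. Put $A\alpha=\{i:u_i^*(\alpha)>0\}$ and $B\alpha=\{i:g_i(x^*(\alpha))=0\}$. A set $S$ is *valid* at $\alpha$ if $A\alpha\subset S\subset B\alpha$. The optimum then satisfies

$$(=S)\alpha\qquad \alpha\nabla f_1+(1-\alpha)\nabla f_2+\sum_{i\in S}u_i\nabla g_i=0,\qquad g_i=0\quad(i\in S),$$

and the Jacobian of this system with respect to $(x,u)$ is nonsingular there. Hence the system has a locally unique analytic solution $(x^S(\alpha),u^S(\alpha))$. By the Basic Theorem of [4], finitely many closed intervals, each with a valid set, cover $[0,1]$. With analyticity, this shows that $A\alpha$ and $B\alpha$ are piecewise constant.

We count three kinds of event at a point $\alpha'\in(0,1)$.

- An *exchange* between $S$ and $S\cup\{i\}$, where $i\notin S$, occurs if $S$ is the only valid set just to one side of $\alpha'$ and $S\cup\{i\}$ is the only valid set just to the other. The procedure then stops with the single alarm $i$.
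- Constraint $i$ *switches* if $\alpha'$ is a boundary point of $\{\alpha:g_i(x^*(\alpha))>0\}$.
- $\alpha'$ is a *point of change* if the collections of valid sets just to its left and just to its right differ.

An exchange is both a switch and a point of change. Over all quadratic problems with $n$ variables and $m$ constraints, let $T(n,m)$ be the largest number of switches of one constraint, and let $N(n,m)$ be the largest number of points of change.

### 1.2 Earlier Work and Present Results

Much is known for linear constraints. Murty [12] showed that parametric linear programs can have exponentially many points of change. Exponential examples for quadratic programs arising in statistics are given in [3, 8]. Amenta and Ziegler [1] showed that, in fixed dimension, a planar shadow of a polytope can have order $m^{\lfloor n/2\rfloor}$ vertices. In a nearest-point problem with linear constraints, the solution enters the relative interior of each face at most once. There are thus at most $2^m$ points of change, and $O(m^{\lfloor n/2\rfloor})$ for fixed $n$ by McMullen's theorem [9].

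For curved constraints, finiteness is proved in [4], and for conic programs in [6, 10]. We know of no earlier sharp count. The closest result is that of Nie and Ranestad [13]: a generic quadratic has $2^s\binom ns$ *complex* critical points subject to $s$ generic quadratic equations.

In section 2 we observe that the same count bounds the number of exchanges. The main work lies in the lower bounds. Section 3 shows that concavity does not reduce the count at all: all these solutions can be real, have multipliers of the right sign, and lie on one optimal path. Section 4 shows that, for $2\le n\le m$, one constraint of a nearest-point problem can switch $2^n\binom{m-1}{n-1}$ times. Replacing half-spaces by ellipsoids thus raises the exponent of $m$ from $\lfloor n/2\rfloor$ to $n-1$. Sections 5 and 6 contain the example and the extensions.

Both constructions use a new variable to run through a smaller example forward and backward. That idea goes back to Klee and Minty [7]; see also [1, 8].

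## 2. An Upper Bound

We use the two-homogeneous Bézout theorem [11]. Suppose that $n+s$ polynomials on $\mathbb C^n\times\mathbb C^s$ have degrees at most $(d_j,e_j)$ in the two groups of variables. Then the number of their isolated common zeros is at most the coefficient of $\xi^n\eta^s$ in $\prod_j(d_j\xi+e_j\eta)$.

**Lemma 1.1.** *In a quadratic problem, fix $S$ and $i\notin S$, and let $s=|S|+1$. There are at most $2^s\binom ns$ points $\alpha'\in(0,1)$ such that $S$ is valid at $\alpha'$ and $g_i(x^S(\alpha))$ has an isolated zero there.*

*Proof.* Adjoin $g_i(x)=0$ to $(=S)\alpha$. Regard $x\in\mathbb C^n$ and $(\alpha,(u_j)_{j\in S})\in\mathbb C^s$ as unknowns. Near the optimum at $\alpha'$, the complex solutions of $(=S)\alpha$ form a holomorphic curve parametrized by $\alpha$, by the implicit function theorem. Since $g_i$ does not vanish identically on this curve, $\alpha'$ gives an isolated solution of the enlarged system.

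There are $n$ equations of degrees at most $(1,1)$ and $s$ equations of degrees at most $(2,0)$. The coefficient of $\xi^n\eta^s$ in $(\xi+\eta)^n(2\xi)^s$ is $2^s\binom ns$. ∎

Write

$$\mu=\min(n,m),\qquad a_s=2^s\binom ns\binom{m-1}{s-1}.$$

**Theorem 1.** *A quadratic problem has at most $2^s\binom ns$ exchanges between given sets $S$ and $S\cup\{i\}$, where $s=|S|+1$. Moreover,*

$$T(n,m)\le\sum_{s=1}^{\mu}a_s,\qquad N(n,m)\le m\,T(n,m),$$

*and $N(n,m)=O(m^{n-1+\epsilon})$ for fixed $n\ge2$ and $\epsilon>0$.*

*Proof.* Suppose that $i$ switches at $\alpha'$. Then $g_i(x^*(\alpha))$ vanishes at $\alpha'$ and is positive just to one side. A set $S$ valid on that side omits $i$, and by continuity it is valid at $\alpha'$. Thus $\alpha'$ is counted by Lemma 1.1 for this $S$. This bounds the exchanges, and summing over $S$ bounds $T$.

If no constraint switches at $\alpha'$, then $B\alpha$ is a constant set $B$ near $\alpha'$, and $u^*$ is given there by the analytic function $u^B$. Each multiplier is therefore identically zero near $\alpha'$ or positive on both sides of it. So $\alpha'$ is not a point of change, and $N\le mT$.

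Now fix $n$. Switches counted with $s<n$ number $O(m^{n-1})$ in all. At a switch counted with $s=n$, exactly $n$ constraints bind at $x^*(\alpha')$, with independent gradients. Call such a feasible point a vertex. The values of $\alpha$ for which a given point is optimal form an interval, so each vertex accounts for at most two points of change.

The vertices survive a small generic perturbation that makes the $g_i$ strictly concave. They then lie on the boundary of the single cell $\{x:g_i(x)>0\text{ for all }i\}$. By a theorem of Basu [2], extending that of Sharir [14], a cell in an arrangement of $m$ algebraic hypersurfaces of bounded degree in general position in $\mathbb R^n$ has $O(m^{n-1+\epsilon})$ vertices. ∎

## 3. Attaining the Bound for a Pair of Sets

### 3.1 Passing to the Limit

In the constructions it is convenient to minimize. A *program* will mean

$$\text{Minimize }\varphi(y)\quad\text{subject to}\quad q_i(y)\le0,$$

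where $\varphi$ and the finitely many $q_i$ are convex polynomials of degree at most two. It is *proper* if it has a strictly feasible point and a unique optimal solution.

A constraint of a proper program is *slack* if it holds strictly at the solution. It is *essential* if some point satisfying the other constraints has objective value below the optimum. These properties are unaffected by affine changes of variables and by positive scaling of the functions. When the binding gradients are independent, the multipliers are unique, and a constraint is essential exactly when its multiplier is positive.

**Lemma 2.1.** *Let the coefficients of proper programs $\Pi_k$ converge to those of a proper program $\Pi$. Then the solutions converge. A constraint that is slack, or essential, in $\Pi$ has the same property in $\Pi_k$ for large $k$.*

*Proof.* Let $y^*$ solve $\Pi$, let $y^\circ$ be strictly feasible, and fix a sphere centered at $y^*$. By uniqueness and compactness, a small move from $y^*$ toward $y^\circ$ gives a strictly feasible point $y'$ inside the sphere that is strictly better than every feasible point on the sphere. The same holds for $y'$ in $\Pi_k$ when $k$ is large, since otherwise a convergent subsequence of points on the sphere would give a contradiction. By convexity, the solution of $\Pi_k$ lies inside the sphere.

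Thus the solutions and optimal values converge, and slackness persists. If a constraint is essential in $\Pi$, move the point that shows this slightly toward $y^\circ$. All the relevant inequalities become strict, so they too persist. ∎

By taking subsequences, the lemma applies uniformly to a compact continuous family of limit programs, provided that the coefficients converge uniformly. We use it in this way without further comment.

**Lemma 2.2.** *Let $f_1,f_2$ be strictly concave quadratics, and let the $g_i$ be concave polynomials of degree at most two with a strictly feasible point. Then there are arbitrarily small perturbations of the $g_i$ for which Conditions 1–4 hold and every constraint defines an ellipsoid.*

*Proof.* Replace $g_i$ by $g_i-\epsilon\|x\|^2+c_i$, with $\epsilon>0$ and $c\in\mathbb R^m$ small. The feasible region is nonempty and bounded. By Sard's theorem, for almost every $c$, each subset of these functions has independent gradients wherever its members all vanish. ∎

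### 3.2 A Construction

We first make an optimal path cross a hyperplane many times while a fixed set of constraints stays essential. The induction carries $s$ programs at once, in which each function serves first as a criterion and then as a constraint.

**Lemma 2.3.** *For $n\ge0$ and $s\ge1$ there are strictly convex quadratics $\varphi,q_1,\dots,q_s$ on $\mathbb R^n$, with $q_i(0)<0$, and an affine function $\ell$, with the following property. For $1\le r\le s$ and $t>0$, let $y_r(t)$ solve*

$$\text{Minimize }\varphi+tq_r\quad\text{subject to}\quad q_i\le0\quad(i<r).\tag{1}$$

*For each $r$ there are $2^{r-1}\binom nr$ disjoint compact intervals in $(0,\infty)$, on each of which:*

(i) *$\ell(y_r(t))$ is positive at one end and negative at the other;*

(ii) *all constraints of (1) are essential throughout;*

(iii) *$\nabla q_1,\dots,\nabla q_r$ are independent at $y_r(t)$ throughout;*

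(iv) *$q_r(y_r(t))>0$ throughout.*

*Proof.* Call these intervals *good for $r$*. For $n=0$ none are required, and we take $\varphi=0$, $q_i=-1$, $\ell=1$.

Assume the result for $n$. Let $y_0$ minimize $\varphi$. After a small change in the constant term of $\ell$, we may suppose that $\ell(y_0)\ne0$.

For $r\ge2$ and $h>0$, consider

$$\text{Minimize }\varphi\quad\text{subject to}\quad q_i\le0\quad(i<r-1),\qquad q_{r-1}\le h.\tag{2}$$

Let $t$ lie in an interval good for $r-1$, and put $h=q_{r-1}(y_{r-1}(t))$. By the Kuhn–Tucker conditions, $y_{r-1}(t)$ solves (2), and the last multiplier is $t$. By (ii) and (iii), the multipliers are unique and positive, so every constraint of (2) is essential.

Uniqueness also shows that the continuous map $t\mapsto h$ is injective on the union of these intervals. By (iv), it carries them to disjoint compact intervals $J\subset(0,\infty)$, with ends going to ends. Choose $H>0$ so that all the $J$, for all $r$, lie in $(0,H/4)$.

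Introduce a variable $z$ and a large number $\rho$. Put $b_s=\rho$ and $b_{i-1}=b_i^3$ for $i=s,\dots,1$. Define

$$p_i(z)=H\frac z{b_i}\Big(\frac z{b_i}-1\Big),\qquad \tilde q_i=q_i(y)+p_i(z),$$

$$\tilde\varphi=\varphi(y)-z+\frac{z^2}{b_0^2},\qquad \tilde\ell=\ell(y)-\ell(y_0)\frac z{b_0}.$$

The new quadratics are strictly convex, and $\tilde q_i(0,0)<0$.

Fix $r$ and write $b=b_r$. Change the parameter and the new variable by

$$t=\frac{b^2}{H(2\theta-b)},\qquad z=\theta+\zeta\sqrt{2\theta-b}\qquad(\theta>b/2).$$

Then $-z+tp_r(z)=\zeta^2-\theta^2/(2\theta-b)$. Apart from a constant, the new program (1) is therefore

$$\text{Minimize }\varphi(y)+tq_r(y)+\zeta^2+\frac{z^2}{b_0^2}\quad\text{subject to}\quad q_i(y)+p_i(z)\le0\quad(i<r),\tag{3}$$

in the variables $(y,\zeta)$. We let $\rho\to\infty$ in two ranges of the parameter.

*First range: $t$ lies in an old interval good for $r$.* Here $\theta$ has order $b^2$, while $b_i\ge b^3$ for $0\le i<r$. So $z/b_i$, as an affine function of $\zeta$, tends to zero for these $i$. Thus (3) tends to the old program (1) with $\zeta^2$ added to its objective.

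By Lemma 2.1, the solution tends to $(y_r(t),0)$, and (i) and (ii) persist. Property (iii) persists because the $y$-components of the gradients are independent. At the solution $z/b\to\infty$, so $p_r(z)\to\infty$, which gives (iv). Every old good interval is therefore still good.

*Second range: $\theta=\xi b_{r-1}$, with $\xi$ in a compact subset of $(0,\infty)$.* Here $t\to0$, so this range is eventually disjoint from the first. As affine functions of $\zeta$,

$$z/b_{r-1}\to\xi,\qquad z/b_i\to0\quad(i<r-1).$$

If $r=1$, the solution of (3) tends to $(y_0,0)$, and $\tilde\ell$ there tends to $\ell(y_0)(1-\xi)$. The interval $1/2\le\xi\le2$ satisfies (i), and (ii) is vacuous.

If $r\ge2$, then (3) tends to (2) with $h=H\xi(1-\xi)$ and with $\zeta^2$ added to the objective. Each $J$ is traversed twice as $\xi$ runs from 0 to 1. This gives two intervals satisfying (i) and (ii) for every old interval good for $r-1$, and these intervals are all disjoint.

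In either case $z/b\to\infty$ at the solution, which gives (iv). Also

$$p_i'(z)\to0\quad(1\le i<r),\qquad p_r'(z)\sim2H\xi b\to\infty.$$

In the coordinates $(y,z)$, therefore, $\nabla\tilde q_i\to(\nabla q_i,0)$ for $i<r$, and $\nabla\tilde q_r/p_r'(z)\to(0,1)$. These limits are independent, by the old property (iii) for $r-1$ when $r\ge2$. This gives (iii).

One sufficiently large $\rho$ serves for all $r$. We obtain $n+1$ good intervals for $r=1$. For $r\ge2$ we obtain

$$2^{r-1}\binom nr+2\cdot2^{r-2}\binom n{r-1}=2^{r-1}\binom{n+1}r.\qquad∎$$

### 3.3 A Theorem

It remains to thicken the hyperplane into a constraint.

**Theorem 2.** *Let $1\le s\le\min(n,m)$ and $S=\{1,\dots,s-1\}$. Among quadratic problems with $n$ variables and $m$ constraints, the largest number of exchanges between $S$ and $S\cup\{s\}$ is exactly*

$$2^s\binom ns.$$

*It is attained by a problem in which every constraint defines an ellipsoid.*

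*Proof.* Take the functions of Lemma 2.3, and transfer the intervals good for $s$ to $(0,1)$ by $t=\alpha/(1-\alpha)$. Choose $\delta>0$ smaller than $|\ell(y_s(t))|$ at all their ends. Put

$$f_1=-q_s,\quad f_2=-\varphi,\quad g_i=-q_i\ \ (i<s),\quad g_s=\delta^2-\ell^2,\quad g_i=1\ \ (i>s).$$

The open convex set $\{q_i<0,\ i<s\}$ contains the origin, so it is dense in $\{q_i\le0,\ i<s\}$. By (i), $\ell$ takes both signs on it and hence vanishes somewhere on it. That point is strictly feasible. Apply Lemma 2.2, keeping the names $g_i$ for the perturbed functions.

Let $\hat x(\alpha)$ be the optimum when only the constraints of $S$ are imposed. By Lemma 2.1, a small enough perturbation leaves the following true on each good interval:

- the constraints of $S$ are essential at $\hat x(\alpha)$ and have independent gradients;
- $g_i(\hat x(\alpha))>0$ for $i>s$;
- $\gamma(\alpha)=g_s(\hat x(\alpha))$ is negative at both ends and positive somewhere between them.

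The first property makes $\hat x$ analytic on the interval. So $\gamma$ has at least two isolated zeros at which it changes sign.

At such a zero $\alpha'$, the point $\hat x(\alpha')$ solves $(P\alpha')$ with the same multipliers for $S$. By continuity, for $\alpha$ near $\alpha'$, the constraints of $S$ have positive multipliers in $(P\alpha)$ and those with $i>s$ are slack. On the side where $\gamma>0$, we have $x^*=\hat x$, and $S$ is the only valid set. On the other side constraint $s$ is essential, and $S\cup\{s\}$ is the only valid set.

Each of the $2^{s-1}\binom ns$ intervals thus contains two exchanges. Theorem 1 shows that there can be no more. ∎

## 4. Many Constraints in Few Variables

When $m>n$, the last term of the bound on $T$ is $2^n\binom{m-1}{n-1}$. This allows $2^n$ switches for every choice of $n-1$ other constraints. We now show that one path can make this many.

Say that a one-parameter family of proper programs has $\nu$ *alternations* if constraint 1 is alternately slack and essential, in either order, at $\nu+1$ increasing values of the parameter. For $\nu=0$ nothing is required. Alternations in disjoint intervals add.

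In a quadratic problem, being slack and being essential are open conditions on $\alpha$, and no set is valid at both kinds of point. Each alternation therefore encloses a switch of constraint 1 and a point of change, and it forces an execution of Step 3.

### 4.1 A Construction

The *minimax program* of strictly convex quadratics $p_1,\dots,p_r$ is to minimize $w$ subject to $p_i-w\le0$ for $i=1,\dots,r$. It is proper.

**Lemma 3.1.** *For $d\ge1$ and $m\ge2$ there are strictly convex quadratics $p_1(y,z),\dots,p_m(y,z)$ on $\mathbb R^{d-1}\times\mathbb R$ whose minimax program in $y$ has $2^d\binom{m-1}d$ alternations as $z$ ranges over $(0,\infty)$. Its optimal value $V(z)$ is convex and nonnegative, and is strictly increasing for $z\ge0$.*

*Proof.* Consider the following statement for $j\ge0$.

> $(H_j)$ There are positive definite quadratic forms $q_1,\dots,q_m$ on $\mathbb R^j\times\mathbb R$, and for each $r=2,\dots,m$ a linear form $b_r$ and a number $c_r>0$, such that the minimax program in $y\in\mathbb R^j$ of
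> $$q_1(y,1),\ \dots,\ q_{r-1}(y,1),\quad q_r(y,1)+\tau b_r(y,1)-c_r\tau^2\tag{4}$$
> has $2^{j+1}\binom{r-2}j$ alternations as $\tau$ ranges over $(0,\infty)$.

For $j=0$ take $q_1=2z^2$, and for $r\ge2$ take $q_r=z^2$, $b_r=3z$, $c_r=1$. The entries of (4) are the numbers $2,1,\dots,1$ and $1+3\tau-\tau^2$. Constraint 1 is essential at $\tau=1/4$, slack at $\tau=1$, and essential at $\tau=3$. Thus $(H_0)$ holds.

We show that $(H_j)$ implies both the lemma for $d=j+1$ and $(H_{j+1})$. Put

$$p_1=q_1,\qquad p_r(y,z)=q_r(y,z)+\rho_rb_r(y,z)-c_r\rho_r^2\quad(r\ge2),$$

where the positive numbers $\rho_2,\dots,\rho_m$ will be chosen in turn.

Let $M_r(z)$ be the minimax program in $y$ of $p_1,\dots,p_r$, and let $V_r(z)$ be its value. This is a convex function of $z$. Since $p_1$ is a positive definite form and $p_i(0,0)<0$ for $i\ge2$, we have $V_r(0)=0$ and $V_r(z)>0$ for $z\ne0$. Hence $V_r$ is strictly increasing for $z\ge0$.

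Suppose that $M_{r-1}$ has

$$\nu=2^{j+1}\binom{r-2}{j+1}$$

alternations, at values $0<z_0<\dots<z_\nu$. This is vacuous for $r=2$, and whenever $\nu=0$ we take $z_0=1$. Fix $\beta_r>z_\nu+2$. We apply Lemma 2.1 three times as $\rho_r\to\infty$.

(a) *The old alternations persist.* In $M_r(z_k)$, divide the last constraint by $c_r\rho_r^2$. It tends to $-1\le0$. The limit is $M_{r-1}(z_k)$ with a redundant constraint added.

(b) *New alternations appear for large $z$.* Let $\tau$ be one of the values that exhibit the alternations of (4). Put $z=\rho_r/\tau$, $y=z\eta$ and $w=z^2\omega$, and divide the objective and constraints by $z^2$. For $i<r$ we have $p_i/z^2\to q_i(\eta,1)$, while

$$p_r/z^2=q_r(\eta,1)+\tau b_r(\eta,1)-c_r\tau^2.$$

The limit is the minimax program of (4). These values of $z$ eventually exceed $z_\nu$. Together with (a), this shows that $M_r$ has

$$2^{j+1}\binom{r-2}{j+1}+2^{j+1}\binom{r-2}j=2^{j+1}\binom{r-1}{j+1}$$

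alternations.

(c) *Constraint $r$ can drive the solution through the old alternations twice.* Consider the minimax program, now in both $y$ and $z$, of

$$p_1,\ \dots,\ p_{r-1},\quad p_r+c_r\rho_r^2\big(\tau(\beta_r-z)-\tau^2\big).\tag{5}$$

After division by $c_r\rho_r^2$, its last constraint tends to $-1+\tau(\beta_r-z)-\tau^2\le0$, that is,

$$z\ge\beta_r-\tau-1/\tau.$$

As $\tau$ increases over $(0,\infty)$, the right side passes through $z_0,\dots,z_\nu$ and then through $z_\nu,\dots,z_0$.

When the right side equals $z_k$, the solution of the limit program has $z=z_k$, because $V_{r-1}$ is strictly increasing. The limit is thus proper, and its solution is that of $M_{r-1}(z_k)$. If constraint 1 is slack or essential in $M_{r-1}(z_k)$, it has the same property in the limit program. Hence (5) has $2\nu$ alternations for large $\rho_r$.

Choose $\rho_r$ large enough for (a), (b) and (c), and continue until $r=m$. The program $M_m$ proves the lemma for $d=j+1$.

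Finally, introduce a variable $v$ and put

$$\tilde q_i(y,z,v)=v^2p_i(y/v,z/v)+\Lambda v^2,\qquad \tilde b_r=c_r\rho_r^2(\beta_rv-z),\qquad \tilde c_r=c_r\rho_r^2.$$

Each $\tilde q_i$ extends to a quadratic form that is positive definite on $v=0$. All are therefore positive definite when $\Lambda$ is large. For these data, the list (4) is the list (5) with $\Lambda$ added to every entry. It has $2\nu=2^{j+2}\binom{r-2}{j+1}$ alternations, which proves $(H_{j+1})$. ∎

### 4.2 A Theorem

**Theorem 3.** *For $2\le n\le m$ there is a nearest-point problem over an intersection of $m$ ellipsoids in $\mathbb R^n$ that has $2^n\binom{m-1}{n-1}$ alternations.*

*Proof.* Apply Lemma 3.1 with $d=n-1$. Let $0<z_0<\dots<z_\nu$ exhibit its $\nu=2^d\binom{m-1}d$ alternations. Choose $\bar z>z_\nu$ and $R>V(\bar z)$. In the $n$ variables $(y,z,v)$, consider

$$\text{Minimize }(z-\bar z)^2+(v-\tau)^2\quad\text{subject to}\quad p_i(y,z)+v^2\le R,\quad i=1,\dots,m.\tag{6}$$

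There is a strictly feasible point. The feasible region projects onto the plane convex set $K=\{(z,v):V(z)+v^2\le R\}$.

Let $\sigma_k>0$ be a subgradient of $V$ at $z_k$, and put

$$v_k=\sqrt{R-V(z_k)},\qquad \tau_k=v_k\Big(1+\frac{2(\bar z-z_k)}{\sigma_k}\Big).$$

The $\sigma_k$ are nondecreasing, so the $\tau_k$ are positive and strictly decreasing.

The vector from $(z_k,\pm v_k)$ to $(\bar z,\pm\tau_k)$ is a positive multiple of $(\sigma_k,\pm2v_k)$, which is an outer normal to $K$. For $\tau=\pm\tau_k$, therefore, an optimum of (6) has $(z,v)=(z_k,\pm v_k)$. Its $y$ satisfies $\max_ip_i(y,z_k)\le V(z_k)$, so it is the unique minimax solution at $z_k$. Thus (6) is proper at these values of $\tau$.

If constraint 1 is slack in the minimax program, it is slack in (6). If it is essential in the minimax program, some $y$ has $p_i(y,z_k)<V(z_k)$ for all $i\ge2$. With this $y$, the other constraints allow $(z,v)$ to move toward $(\bar z,\tau)$, so constraint 1 is essential in (6). We obtain $\nu$ alternations for each sign of $\tau$.

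By Lemma 2.1, these persist when $\epsilon\|y\|^2$ is added to the objective, for small $\epsilon>0$. After rescaling $y$, the objective is the squared distance to $(0,\bar z,\tau)$. Choose $\bar\tau>\tau_0$, and put $c=(0,\bar z,-\bar\tau)$ and $c'=(0,\bar z,\bar\tau)$. Lemmas 2.2 and 2.1 now give a nearest-point problem with $2\nu$ alternations. ∎

**Corollary.** *For all $n,m\ge1$,*

$$a_\mu\le T(n,m)\le\sum_{s=1}^\mu a_s,\qquad a_\mu\le N(n,m)\le m\sum_{s=1}^\mu a_s.$$

*Also $T(n,m)\sim a_\mu$ whenever $|n-m|/\mu^2\to\infty$. For fixed $m$,*

$$T(n,m)\sim\frac{2^mn^m}{m!},\qquad N(n,m)=\Theta(n^m),$$

*and for fixed $n\ge2$,*

$$T(n,m)\sim\frac{2^nm^{n-1}}{(n-1)!},\qquad N(n,m)=m^{n-1+o(1)}.$$

*Proof.* The lower bounds follow from Theorem 2 when $m\le n$ or $n=1$, and from Theorem 3 otherwise. The upper bounds follow from Theorem 1. For $2\le s\le\mu$,

$$\frac{a_{s-1}}{a_s}=\frac{s(s-1)}{2(n-s+1)(m-s+1)}\le\frac{\mu^2}{2(|n-m|+1)}.$$

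The sum is therefore asymptotic to its last term in the stated range. ∎

## 5. An Example in the Plane

For $n=2$ the construction of section 4 can be written out. Take $\rho_r=10^r$ for $r=2,\dots,m$, and put $\bar z=3\rho_m$ and $R=2\bar z^2+1$. The constraints are the ellipses

$$2z^2+v^2\le R,\qquad z^2+3\rho_rz-\rho_r^2+v^2\le R\quad(r=2,\dots,m).$$

Ellipse $r$ is tighter than ellipse 1 exactly when

$$\frac{3-\sqrt5}2\,\rho_r<z<\frac{3+\sqrt5}2\,\rho_r,$$

and these intervals have disjoint closures. Each further ellipse thus shaves one piece from the top of ellipse 1 and one from its bottom.

Let the unconstrained optimum $(\bar z,\tau)$ rise from far below the region. The nearest feasible point starts near $(0,-\sqrt R)$ and moves to the right along the lower boundary, resting for a while at each corner. The valid sets are

$$\{1\},\ \{1,2\},\ \{2\},\ \{1,2\},\ \{1\},\ \{1,3\},\ \{3\},\ \dots,\ \{m\},\ \{1,m\},\ \{1\},\ \emptyset.$$

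When the unconstrained optimum leaves through the top, the list is run through in reverse. There are $8m-6$ points of change, and constraint 1 switches $4m-2$ times. Section 6.1 shows that no constraint of a nearest-point problem in the plane can switch more often.

## 6. Some Extensions

### 6.1 Exchanges in Nearest-Point Problems

*For nearest-point problems, Theorem 2 holds with $2^s\binom{n-1}{s-1}$ in place of $2^s\binom ns$.*

For the upper bound we may assume $c'\ne c$. Rotate the coordinates so that $c'-c$ lies along an axis. In the system of Lemma 1.1, $\alpha$ then occurs in just one equation, which gives it as a polynomial in the other unknowns. Eliminate it. The Bézout bound becomes the coefficient of $\xi^n\eta^{s-1}$ in $(\xi+\eta)^{n-1}(2\xi)^s$, which is $2^s\binom{n-1}{s-1}$. For $n=2$, summing over $S$ gives at most $4m-2$ switches of one constraint.

For the lower bound with $s=1$, pass a segment through a ball and make the other constraints redundant. For $s\ge2$, take the functions of Lemma 2.3 on $\mathbb R^{n-1}$, with $H$ chosen as in its proof. Consider

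$$\text{Minimize }\varphi(y)+\rho^2(z-\alpha)^2\quad\text{subject to}\quad q_i(y)\le0\ \ (i<s-1),\quad q_{s-1}(y)\le Hz(1-z).$$

Put $z=\alpha+\zeta/\rho$ and let $\rho\to\infty$. The limit is (2) with $r=s$ and $h=H\alpha(1-\alpha)$, and with $\zeta^2$ added to the objective. For large $\rho$, this gives $2^{s-1}\binom{n-1}{s-1}$ disjoint intervals on which $\ell$ changes sign and all constraints are essential, with independent gradients.

Adding the constraint $\ell^2\le\delta^2$ and perturbing, as in Theorem 2, gives two exchanges in each interval. The two criteria have the same hessian, so a linear change of variables makes this a nearest-point problem.

### 6.2 Comparable Numbers of Variables and Constraints

The first construction can be made to drive the second.

*If $1\le s\le n-d$ and $1\le d\le m-s$, then $T(n,m)$ and $N(n,m)$ are both at least*

$$2^{s+d-1}\binom{n-d}s\binom{m-s}d.\tag{7}$$

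To see this, take the functions of Lemma 2.3 in a variable $\eta\in\mathbb R^{n-d}$. Take $m-s+1$ functions $p_i$ from Lemma 3.1, with alternations at $z_0<\dots<z_\nu$. Scale $\ell$ so that $|\ell|>z_\nu$ at the ends of all intervals good for $s$. Consider

$$\text{Minimize }\varphi(\eta)+tq_s(\eta)+\epsilon w\quad\text{subject to}\quad p_i(y,\ell(\eta))\le w\ \ (i\le m-s+1),\quad q_i(\eta)\le0\ \ (i<s).$$

For $\epsilon>0$ this is a proper program with $n$ variables and $m$ constraints. Eliminating $(y,w)$ leaves the objective $\varphi+tq_s+\epsilon V(\ell)$. This is strongly convex, uniformly in $t$ and $\epsilon\ge0$, so its constrained minimizer depends continuously on $(t,\epsilon)$.

For small $\epsilon$, therefore, $\ell(\eta)$ takes the values $z_0,\dots,z_\nu$, in this order or its reverse, within each good interval. At these points $(y,w)$ solves the minimax program, and the constraint involving $p_1$ is slack or essential just as it is there. This gives the number (7) of alternations. Adding a small multiple of $\|y\|^2+w^2$ to both $\varphi+\epsilon w$ and $q_s$ makes the two criteria strictly convex. Lemmas 2.1 and 2.2 finish the proof.

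For $m=n\ge3$, take $s=d=\lfloor n/3\rfloor$ in (7), and use $\binom{2s}s^2\ge16^s/(4s)$. For an upper bound, use $\sum a_s\le\big(\sum2^{s/2}\binom ns\big)^2$. The result is

$$\kappa\,\frac{4^n}n\le T(n,n)\le(3+2\sqrt2)^n$$

for an absolute constant $\kappa>0$. A single constraint can thus switch exponentially more often than there are subsets of constraints. The exact rate of growth for $m=n$ is not determined here.
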